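# Private Testing of Independence in Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitive data is often collected to decide whether two attributes are related, and mutual information is a standard measure of that relation. We determine how many samples a $\xi$-differentially private algorithm needs to distinguish, with probability $2/3$, a product distribution over $[n]\times[m]$ from one with mutual information at least $\eta$. For $n\ge m\ge2$, $0<\xi\le1$, and $\eta$ below an absolute constant, the answer is

$$\Theta\left(\min\left\{\frac{n^{2/3}m^{1/3}}{\eta^{4/3}},\frac{n^{3/4}m^{1/4}}{\eta}\right\}+\frac{\sqrt{nm}+\sqrt n\,\ln\min\{1/\eta,\,2+n\xi\}}{\eta\sqrt\xi}+\frac{\ln(m/\eta)}{\eta\xi}\right).$$

No logarithmic factors are hidden. To our knowledge, the problem was previously solved only without privacy, and only up to polylogarithmic factors. Without privacy, mutual information costs only an additive $\ln(1/\eta)/\eta$ over squared Hellinger distance. With privacy, a logarithm can multiply the leading term. Our tester also meets the $\ell_1$ guarantee of Aliakbarpour, Diakonikolas, Kane, and Rubinfeld with a smaller sample bound.

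## 1 Introduction

Suppose each individual in a study contributes a pair $(x,y)$, drawn from an unknown distribution $p$ over $[n]\times[m]$ with $n\ge m$. We want to decide whether the two coordinates are independent while protecting every individual. Aliakbarpour, Diakonikolas, Kane, and Rubinfeld [2, Theorem C.1] gave a $\xi$-differentially private tester that rejects distributions $\epsilon$-far from independent in $\ell_1$-distance, using

$$O\left(\frac{n^{2/3}m^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{nm}}{\epsilon^2}+\frac{\sqrt{nm\log n}}{\epsilon\sqrt\xi}+\frac{\log n}{\epsilon^2\xi}\right)\tag{1}$$

samples.

In applications such as learning graphical models [5], the tester must instead reject whenever the mutual information $I(p)$ is at least $\eta$. An $\ell_1$ guarantee is poorly suited to this task. A distribution with $I(p)\ge\eta$ can be within $O(\eta/\ln(m/\eta))$ of a product distribution, so (1) gives a bound that is at least quadratic in $1/\eta$. Alternatively, one can privatize the mutual information tester of Seyfried, Sen, and Tomamichel [17] by a noisy vote over repetitions. This multiplies its whole sample complexity by $1/\xi$.

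### 1.1 Our results

We find the optimal sample complexity of this stronger task. Define

$$S_0=\min\left\{\frac{n^{2/3}m^{1/3}}{\eta^{4/3}},\frac{n^{3/4}m^{1/4}}{\eta}\right\},\qquad L=\ln\frac m\eta,\qquad \Lambda=\ln\min\left\{\frac1\eta,\,2+n\xi\right\},$$

$$S_I=S_0+\frac{\sqrt{nm}+\sqrt n\,\Lambda}{\eta\sqrt\xi}+\frac{L}{\eta\xi}.$$

Throughout, $n\ge m\ge2$, $0<\xi\le1$, and testers succeed with probability at least $2/3$.

**Theorem 1.1.** *For $0<\eta\le1/2$, there is a polynomial-time $\xi$-differentially private algorithm that uses $O(S_I)$ samples and distinguishes the following cases:*

- *Completeness case: $p$ is a product distribution.*
- *Soundness case: $I(p)\ge\eta$.*

*There is an absolute constant $\eta_0>0$ such that, for $\eta\le\eta_0$, every such algorithm needs $\Omega(S_I)$ samples, whatever its running time.*

The case $\xi=1$ also settles the non-private problem, for which [17] proved the bound $\tilde\Theta(S_0)$.

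**Corollary 1.2.** *For $\eta\le\eta_0$, the non-private sample complexity of the same task is $\Theta\big(S_0+\ln(1/\eta)/\eta\big)$.*

As a by-product, our tester has guarantees in other distances. Let $q$ be the product of the marginals of $p$, let $H^2(p)=\sum(\sqrt p-\sqrt q)^2$, and define

$$S_H=S_0+\frac{\sqrt{nm}}{\eta\sqrt\xi}+\frac1{\eta\xi},\qquad S_1=\frac{n^{2/3}m^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{nm}}{\epsilon^2}+\frac{\sqrt{nm}}{\epsilon\sqrt\xi}+\frac{(nm)^{1/3}}{\epsilon^{4/3}\xi^{2/3}}+\frac1{\epsilon\xi}.$$

**Proposition 1.3.** *Let $0<\eta\le1/2$ and $0<\epsilon\le1$. The same algorithm rejects when $\|p-q\|_1\ge\epsilon$ if it is given $O(S_1)$ samples. It rejects when $H^2(p)\ge\eta$ if it is given $O(S_H)$ samples, and this Hellinger bound is optimal for $\eta\le\eta_0$.*

The fourth term of $S_1$ is a weighted geometric mean of $\sqrt{nm}/(\epsilon\sqrt\xi)$ and $1/(\epsilon^2\xi)$. Hence $S_1$ is at most a constant times (1) with both logarithms deleted.

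Comparing $S_I$ with $S_H$ shows an effect caused by privacy. Take $m=2$, $\eta=n^{-1/20}$, and $\xi=n^{-3/4}$. Without privacy, both problems need $\Theta(n^{11/15})$ samples. With privacy, the Hellinger problem needs $\Theta(n^{37/40})$ samples, while the mutual information problem needs $\Theta(n^{37/40}\ln n)$.

### 1.2 Our techniques

The usual reduction from mutual information to Hellinger distance [13, 17] shrinks the gap by a logarithmic factor, and every term of the sample complexity then pays for it. We avoid this reduction.

At a high level, a cell contributes much more to $I$ than to $H^2$ only if its ratio $p/q$ is large. We first use a clipped quadratic statistic whose weights depend only on the marginals. This statistic benefits from a large ratio, and it accounts for all cells except very light ones.

To detect the light cells, we pool them. If a row is frequent enough for its mass to be estimated, we count the samples that land where $q$ is estimated to be tiny. For the remaining rows, we merge all columns below a threshold and test again. Only $O(\Lambda)$ thresholds matter, and this is the source of the term $\sqrt n\,\Lambda/(\eta\sqrt\xi)$. A new two-column instance shows that this term is necessary.

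Merging columns according to the data has large worst-case sensitivity. We show that its expected effect is constant when the estimated marginals are rounded to a random geometric grid.

### 1.3 Related work

**Non-private testing.** Independence testing in $\ell_1$-distance was introduced in [4], and optimal testers appear in [11, 9]. Mutual information testing was studied in [5, 13, 17]. The recent paper [16] treats quantum and classical independence testing in Hellinger distance and mutual information. It notes that some logarithmic dependence is unavoidable, and asks whether the logarithm of the gap must multiply the dimension-dependent cost. For classical distributions, Corollary 1.2 shows that it need not, while Theorem 1.1 shows that under privacy it sometimes must. We do not address quantum states, and we claim no novelty for the non-private Hellinger rate $S_0$.

**Private testing.** Differential privacy [12] was brought to identity and closeness testing in [6, 3, 1], with optimal closeness bounds in [19]. The closest work to ours is [2].

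**Ideas we use.**

- Flattening by estimated marginals is from [11].
- Pairing samples into blocks, and controlling sensitivity through a random assignment of roles, are from [2]. See also [8] for averaging over flattenings.
- Our quadratic statistic multiplies counts from two independent halves, as in [17]. It is a relative of the Lipschitz statistic of [9], which was privatized in [19].
- Clipping for private tests appears in [7], and random rounding for stability in [14].
- Passing from additive to multiplicative privacy follows [6, 1].
- The lower bounds use the coupling method of [1], the paired perturbations of [15], the heavy and light rows of [11, 17], and moment matching as in [18].

## 2 Preliminaries

The marginals of $p$ are $p_1$ and $p_2$, and $q=p_1\times p_2$. We write $I(p)=\sum p\ln(p/q)$ and recall that $I(p)\ge H^2(p)$. Rows and columns of probability zero receive no samples, and we omit them from the sums in our analysis.

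An algorithm is *$\xi$-differentially private* if replacing one sample changes the probability of each output by a factor of at most $e^\xi$.

Let $t_+=\max\{t,0\}$ and $\ln_+t=(\ln t)_+$. We often use $\ln_+t\le t$. The letter $c$ denotes positive absolute constants that may change between occurrences. The constant $C$ is chosen last and is sufficiently large.

For a sample size parameter $s$, let $k=\min\{n,s\}$ and

$$\mu_{xy}=s\,p(x,y),\qquad \nu_{xy}=s\,q(x,y),\qquad\Delta_{xy}=|\mu_{xy}-\nu_{xy}|,\qquad a_x=s\,p_1(x),\qquad b_y=s\,p_2(y).$$

Thus $\nu_{xy}=a_xb_y/s$. We drop subscripts when the cell is clear.

If $U\sim\mathrm{Poi}(a)$, then $\mathbf E\frac{a}{U+1}\le1$ and $\mathbf E\frac{a^2}{(U+1)(U+2)}\le1$. It follows that

$$\mathbf E\frac{a^2}{(U+1)^2}\le\min\{a^2,2\}\le2\min\{1,a\}.\tag{2}$$

## 3 A General Approach for Making Flattened Statistics Private

In this section, we show that a tester may use rough estimates of the marginals at a constant cost in sensitivity. This result takes the place of [2, Theorem 3.3] in our argument. We then introduce the statistic to which we apply it.

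### 3.1 The private tester

Algorithm 1 builds four test tables $A,B,A',B'$, together with *levels* $\hat a_x,\hat b_y\ge1$. Its decision is based on a *score* $F$, which is a real function of the tables and the levels. Set $\tau=60/\xi$.

**Algorithm 1.** *Input: $24s$ samples and a score $F$.*

1. Pair the samples into $12s$ blocks, and draw $J\sim\mathrm{Poi}(6s)$. If $J>12s$, set $F=0$ and go to Step 6.
2. Turn each of the first $J$ blocks $\langle(x,y),(x',y')\rangle$ into a *record*. With probability $1/2$ it is the $p$-record $(x,y)$, and otherwise it is the $q$-record $(x,y')$.
3. Independently give each record the role *first test*, *second test*, *row*, or *column*, with probabilities $1/3,1/3,1/6,1/6$.
4. Let $A$ and $B$ be the histograms of the $p$-records and $q$-records in the first test role. Define $A'$ and $B'$ likewise from the second. Let $U_x$ count the records with the row role in row $x$, and let $V_y$ count the records with the column role in column $y$.
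5. Draw $\rho$ uniformly from $[0,1)$. Obtain $\hat a_x$ and $\hat b_y$ by rounding $U_x+1$ and $V_y+1$ up to the grid $\{e^{\rho+j}:j\in\mathbb Z\}$. Evaluate $F$.
6. Reject with probability $0.1+0.8\min\{1,(F/\tau)_+\}$, and otherwise accept.

We analyze accuracy in the *Poisson model*, in which $J$ is not truncated. There, the counts

$$A_{xy},A'_{xy}\sim\mathrm{Poi}(\mu_{xy}),\qquad B_{xy},B'_{xy}\sim\mathrm{Poi}(\nu_{xy}),\qquad U_x\sim\mathrm{Poi}(a_x),\qquad V_y\sim\mathrm{Poi}(b_y)$$

are all independent. Moreover, $U_x+1\le\hat a_x\le e(U_x+1)$ and $V_y+1\le\hat b_y\le e(V_y+1)$.

**Definition 3.1.** A score is *local* if it has the following properties.

1. For any fixed levels, adding or removing one test record changes it by at most $1$.
2. It does not depend on $\hat a_x$ when row $x$ has no test record, nor on $\hat b_y$ when column $y$ has no test record.

A maximum of local scores is local.

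**Theorem 3.2.** *Let $F$ be local and let $s\ge100$ be an integer. Then Algorithm 1 is $\xi$-differentially private. If $\Pr[F>0]\le0.1$ in the Poisson model, it accepts with probability at least $2/3$. If $\Pr[F\ge\tau]\ge0.8$ in that model, it rejects with probability at least $2/3$.*

**Proof:** We begin with privacy. Fix $J$ and the coins of Step 2. Two neighboring inputs then give lists of records that differ in at most one record. We bound the expected change in $F$ caused by adding a record $(x,y)$ to a fixed list, using the same $\rho$ and the same roles for the other records.

If the new record has a test role, the change is at most $1$.

Suppose it has the row role. Among the other records in row $x$, let $U$ have the row role and $T$ have a test role. Only $\hat a_x$ can change. Over the choice of $\rho$, it changes with probability at most $\ln\frac{U+2}{U+1}\le\frac1{U+1}$. In that event $F$ changes by at most $2T$, since we can remove the $T$ test records, change the level, and put them back. Given $T+U=t$, we have $U\sim\mathrm{Bin}(t,1/5)$, so

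$$\mathbf E\left[\frac T{U+1}\,\Big|\,T+U=t\right]=\sum_{u<t}\binom t{u+1}\Big(\frac15\Big)^u\Big(\frac45\Big)^{t-u}\le4.$$

The column role is symmetric. The expected absolute change is therefore at most $\frac23+\frac13\cdot8=\frac{10}3$.

A replacement consists of one removal and one addition. It changes the rejection probability by at most $0.8\cdot\frac{20}{3\tau}<\xi/10$. Each output has probability at least $0.1$, so its probability changes by a factor of at most $1+\xi\le e^\xi$.

For accuracy, Chebyshev's inequality gives $\Pr[J>12s]\le1/600$. The rejection probability is at most $0.18$ in the first case, and at least $0.1+0.8(0.8-1/600)>2/3$ in the second. $\square$

### 3.2 A clipped quadratic statistic

For $\kappa\ge1$, define

$$g_\kappa(u,v)=\frac{uv}{\max\{\kappa,|u|,|v|\}}.$$

The parameter $\kappa$ plays the role of the number of buckets in flattening.

**Lemma 3.3.** *The function $g_\kappa$ is $1$-Lipschitz in each argument. Let $D_i,D_i'$ be mutually independent, each distributed as the difference of independent $\mathrm{Poi}(\mu_i)$ and $\mathrm{Poi}(\nu_i)$ variables. For fixed $\kappa_i\ge1$, put $\Delta_i=|\mu_i-\nu_i|$ and*

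$$Z=\sum_ig_{\kappa_i}(D_i,D_i'),\qquad\sigma^2=\sum_i\frac{\nu_i^2}{\kappa_i^2},\qquad G=\sum_i\frac{\Delta_i^2}{\kappa_i+\sqrt{\nu_i}+\Delta_i}.$$

1. *If $\mu_i=\nu_i$ for all $i$, then $\mathbf EZ^2\le18\sigma^2$.*
2. *If $G\ge10^5(1+\sigma)$, then $Z\ge G/16$ with probability at least $0.95$.*

The proof is deferred to Section 6.

## 4 Testing Independence in Mutual Information

In this section, we choose the score and prove the upper bounds. Set

$$\delta=10^{-4},\qquad M=s\eta,\qquad\mu_1=\frac{\delta M}{nm},\qquad R=\lceil\Lambda+\ln(1/\delta)\rceil,\qquad\hat\nu_{xy}=\frac{\hat a_x\hat b_y}s.$$

Since $\eta\le1/2$, we have $L\ge\ln4$, $\Lambda\ge\ln2$, and $R\le16\Lambda$. Let $D=A-B$ and $D'=A'-B'$. For a table $T$ and a set $Y$ of columns, write $T(x,Y)=\sum_{y\in Y}T_{xy}$.

**Comparing single cells.** With $\kappa_{xy}=1+\xi\sqrt{mk}\,\hat\nu_{xy}$, let

$$F_1=\sum_{x,y}g_{\kappa_{xy}}(D_{xy},D'_{xy})-\tau.$$

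**Counting samples in unlikely cells.** With $\omega_{xy}=\min\{20L,\ \ln_+(\mu_1/\hat\nu_{xy})\}$, let

$$F_2=\frac1{20L}\Big(\sum_{x,y}\omega_{xy}A_{xy}-\frac M{50}\Big).$$

**Merging light columns.** With $u_y=\ln\frac s{m\hat b_y}$ and $Y_r=\{y:u_y>r\}$, let

$$Z_r=\sum_xg_{\hat a_x}\big(D(x,Y_r),D'(x,Y_r)\big),\qquad F_3=\max_{r=0,\dots,R-1}\big(Z_r-100\sqrt k\,e^{-r/2}\big).$$

Our score is $F=\max\{F_1,F_2,F_3\}$. It can be evaluated in polynomial time.

**Theorem 4.1.** *Let $0<\eta\le1/2$, $0<\epsilon\le1$, and let $s\ge100$ be an integer. With this score, Algorithm 1 is $\xi$-differentially private and accepts every product distribution with probability at least $2/3$. It rejects with probability at least $2/3$ in each of the following cases:*

- *(a) $I(p)\ge\eta$ and $s\ge CS_I$;*
- *(b) $H^2(p)\ge\eta$ and $s\ge CS_H$;*
- *(c) $\|p-q\|_1\ge\epsilon$ and $s\ge CS_1$.*

**Proof:** Each score is $1$-Lipschitz in the test records. An empty row or column contributes nothing, whatever its level. Hence $F$ is local, and privacy follows from Theorem 3.2.

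For accuracy, we work in the Poisson model. Define the independent random variables

$$P=\sum_x\frac{a_x^2}{(U_x+1)^2},\qquad Q=\frac1m\sum_y\frac{b_y}{V_y+1}.$$

By (2) and convexity, $\mathbf EP\le2k$, $\mathbf EQ\le1$, and $\mathbf EQ^2\le2$. We also have

$$p_2(Y_r)\le\sum_y\frac{b_y}s\,e^{u_y-r}\le Qe^{-r}.\tag{3}$$

We apply Lemma 3.3 conditionally on $U,V,\rho$. Let $\sigma_*$ and $\sigma_r$ be its parameter $\sigma$ for the sums in $F_1$ and $Z_r$, respectively. By (2) and (3),

$$\mathbf E\sigma_*^2\le\frac{2k\cdot2m}{\xi^2mk}=\frac4{\xi^2},\qquad\sigma_r^2\le PQ^2e^{-2r}.\tag{4}$$

**Completeness case:** Here $\mu=\nu$. Lemma 3.3 and (4) give $\Pr[F_1>0]\le72/60^2=0.02$ and

$$\Pr[F_3>0]\le\sum_{r\ge0}\frac{72ke^{-2r}}{10^4ke^{-r}}<0.02.$$

Also, $\mathbf E\sum\omega_{xy}A_{xy}\le\mu_1\sum\mathbf E[\nu_{xy}/\hat\nu_{xy}]\le\delta M$. By Markov's inequality, $\Pr[F_2>0]\le0.005$. Thus $\Pr[F>0]\le0.1$.

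**Soundness case:** We use three lemmas, which are proved in the subsections below. Let $\bar\nu_{xy}=(1+a_x)(1+b_y)/s$ and

$$\Gamma=\sum_{x,y}\gamma_{xy},\qquad\gamma_{xy}=\frac{\Delta_{xy}^2}{(1+\sqrt{\nu_{xy}}+\Delta_{xy})/\xi+\sqrt{mk}\,\bar\nu_{xy}}.$$

**Lemma 4.2.** *There is an absolute constant $C_1$ such that $\Gamma\ge C_1$ implies $\Pr[F_1\ge\tau]\ge0.85$.*

To measure the contribution of the light cells, put $K=250$, $\mu_0=\mu_1/(2K^2)$, and

$$W=\sum_{x,y}\mu_{xy}\min\{20L,\ \ln_+(\mu_0/\nu_{xy})\}.$$

**Lemma 4.3.** *In case (a), either $\Gamma\ge C_1$ or $W\ge0.4M$. In cases (b) and (c), $\Gamma\ge C_1$.*

**Lemma 4.4.** *If $s\ge CS_I$ and $W\ge0.4M$, then $\Pr[\max\{F_2,F_3\}\ge\tau]\ge0.85$.*

Together these give $\Pr[F\ge\tau]\ge0.85$ in all three cases, and Theorem 3.2 completes the proof. $\square$

We record what $s\ge CS_I$ means in terms of $M$:

$$M^2\ge Cn\sqrt{mk},\qquad M^2\ge\frac{C^2nm}\xi,\qquad M\ge\frac{CL}\xi,\qquad M^2\ge\frac{C^2n\Lambda^2}\xi.\tag{5}$$

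For the first inequality, the two expressions in $S_0$ give $M^2\ge C^{3/2}n\sqrt{ms}$ and $M^2\ge C^2n\sqrt{mn}$, respectively, and at least one of them applies. The inequalities in (5) also imply $M\ge C\sqrt{mk}$, $M\ge Cm$, and $M\ge C/\xi$.

### 4.1 The power of the cell statistic

**Proof of Lemma 4.2:** Let $G=\sum G_{xy}$ be the quantity in Lemma 3.3 for the sum in $F_1$, where we keep only the cells with $\Delta>0$. Define $\bar G=\sum\bar G_{xy}$ in the same way, with $\mathbf E\kappa_{xy}$ in place of $\kappa_{xy}$. Since $\mathbf E\hat\nu\le e^2\bar\nu$, we have $\bar G\ge\Gamma/(e^2\xi)$.

Observe that $\mathbf E[1/G_{xy}]=1/\bar G_{xy}$. By the Cauchy–Schwarz inequality,

$$\mathbf E\frac1G\le\frac1{\bar G^2}\sum_{x,y}\bar G_{xy}^2\,\mathbf E\frac1{G_{xy}}=\frac1{\bar G}.$$

By Markov's inequality and (4), with probability at least $0.9$ we have both $G\ge\Gamma/(20e^2\xi)$ and $\sigma_*^2\le80/\xi^2$. For large $C_1$, these imply $G\ge10^5(1+\sigma_*)$ and $G/16\ge2\tau$. Lemma 3.3 now gives the claim. $\square$

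### 4.2 What the cell statistic can miss

**Proof of Lemma 4.3:** Consider case (a), and assume $\Gamma<C_1$. For each cell, define

$$f=\mu\ln(\mu/\nu)-\mu+\nu\ge0,\qquad h=1+\ln_+(\mu/\nu).$$

Then $\sum f=sI(p)\ge M$. We use two elementary inequalities:

$$f\le h\Delta,\qquad h^2f\le c\,\Delta^2/\nu.\tag{6}$$

The first holds because $f\le\Delta$ when $\mu\le\nu$, while $f\le\Delta\ln(\mu/\nu)$ when $\mu>\nu$. The second holds because

$$\frac{(1+\ln_+t)^2(t\ln t-t+1)}{(t-1)^2}$$

extends continuously to $[0,\infty)$ and tends to zero at infinity.

We split the cells into three classes.

**Class 1: $h\le\delta M/(na_x)$ or $h\le\delta M/(mb_y)$.** We have $f\le h(\mu+\nu)$. The values $\mu+\nu$ sum to $2a_x$ over row $x$ and to $2b_y$ over column $y$. So this class contributes at most $4\delta M$ to $\sum f$.

Every other cell satisfies

$$\frac1{a_x}<\frac{hn}{\delta M},\qquad\frac1{b_y}<\frac{hm}{\delta M}\le h.\tag{7}$$

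Since $\mu\le a_x$, such a cell has $\mu/\nu\le s/b_y<hm/(\delta\eta)$. Using $\ln h\le h/2$, we get $h\le1+L+\ln(1/\delta)+h/2$, and hence $h\le20L$.

**Class 2: not in Class 1, and $\Delta\ge h\mu_0$.** The denominator of $\gamma$ is at most

$$\frac2\xi+\frac\Delta\xi+\Big(\frac\nu\xi+\sqrt{mk}\,\bar\nu\Big).$$

We show that each of these three terms is at most $(cM/C)\,\Delta^2/f$.

- By (6), $\Delta^2/f\ge\Delta/h\ge\mu_0$. By (5), $2/\xi\le2M^2/(C^2nm)\le cM\mu_0/C$.
- By (6), $\Delta/\xi\le(h/\xi)\Delta^2/f$. By (5), $h/\xi\le20M/C$.
- We have $\nu/\xi\le\nu M/C$. Since $\bar\nu=\nu(1+1/a_x)(1+1/b_y)$, (7) and (5) give
$$\sqrt{mk}\,\bar\nu\le2h^2\nu\sqrt{mk}\Big(1+\frac n{\delta M}\Big)\le\frac{4M}{\delta C}\,h^2\nu.$$
Finally, $\nu\le h^2\nu\le c\Delta^2/f$ by (6).

Thus $f\le(cM/C)\gamma$. This class contributes at most $cC_1M/C\le M/10$.

**Class 3: not in Class 1, and $\Delta<h\mu_0$.** If $h\le6$, then $f\le36\mu_0$. Such cells contribute at most $\delta M$ in total.

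Otherwise, $\ell=\ln(\mu/\nu)>5$ and $\mu\le2\Delta<2(1+\ell)\mu_0$. Therefore

$$\ell<\ln\big(2(1+\ell)\big)+\ln(\mu_0/\nu)\le\ell/2+\ln(\mu_0/\nu).$$

Since also $\ell\le20L$, we obtain $f\le\mu\ell\le2\mu\min\{20L,\ln_+(\mu_0/\nu)\}$. These cells contribute at most $2W$.

Adding the three classes gives $M\le5\delta M+M/10+2W$, so $W\ge0.4M$.

In case (b), repeat the argument with $f=(\sqrt\mu-\sqrt\nu)^2$ and $h=1$. The inequalities (6) still hold. The argument now needs only the first two inequalities in (5) and $M\ge C/\xi$, all of which follow from $s\ge CS_H$. Every cell in Class 3 has $f\le\mu_0$. So $\Gamma<C_1$ would give $M\le5\delta M+M/10$, a contradiction.

In case (c), we have $\sum\Delta\ge s\epsilon$ and $\sum\sqrt\nu\le\sqrt{nms}$. Since $s\ge m$, we also have $\sum\bar\nu\le(n+s)(m+s)/s\le2(n+s)$. The Cauchy–Schwarz inequality gives

$$\frac1\Gamma\le\frac{nm+\sqrt{nms}}{\xi s^2\epsilon^2}+\frac1{\xi s\epsilon}+\frac{2n\sqrt{ms}+2s\sqrt{nm}}{s^2\epsilon^2}\le\frac cC.\qquad\square$$

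### 4.3 Detecting the light cells

**Proof of Lemma 4.4:** Call row $x$ *typical* if $\hat a_x\le K(1+a_x)$, and column $y$ *typical* if $\hat b_y\le K(1+b_y)$. Each is atypical with probability at most $e/K$.

By Markov's inequality, the following events hold together with probability at least $1-4e/K-0.02-0.02>0.9$:

- the cells whose row and column are both typical contribute at least $W/2$ to $W$;
- $Q\le50$;
- $P\le100k$.

Fix $U,V,\rho$ for which they hold. The test tables are independent of this choice.

Put $\alpha=Km\mu_0=\delta M/(2Kn)$ and $v_x=\ln(a_x/\alpha)$. For a cell whose row and column are typical, the bounds $\hat b_y\le Kb_y(1+1/b_y)$ and $\hat a_x\le2K\max\{1,a_x\}$ give

$$\ln_+\frac{\mu_0}{\nu_{xy}}\le(u_y-v_x)_++\ln\Big(1+\frac1{b_y}\Big),\qquad\frac{\mu_1}{\hat\nu_{xy}}\ge\frac{\alpha e^{u_y}}{\max\{1,a_x\}}.\tag{8}$$

Weighted by $\mu_{xy}$, the terms $\ln(1+1/b_y)$ sum to at most $m$.

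If $a_x\ge1$, the second inequality in (8) shows that $(u_y-v_x)_+\le\ln_+(\mu_1/\hat\nu_{xy})$.

It remains to consider the set $X$ of typical rows with $a_x<1$. Write $(u_y-v_x)_+=\int_{v_x}^\infty\mathbf 1[u_y>t]\,dt$, and split the range at the integers $0,\dots,R$. This gives

$$(u_y-v_x)_+\le(-v_x)_++\sum_{\substack{0\le r<R\\ r>v_x-1}}\mathbf 1[y\in Y_r]+(u_y-R)_+.\tag{9}$$

We weight the three terms by $\mu_{xy}$ and sum over the cells under consideration.

- **First term.** It contributes at most $\sum_xa_x\ln_+(\alpha/a_x)\le n\alpha$.

- **Second term.** Let $d_{x,r}=|\mu(x,Y_r)-\nu(x,Y_r)|$. By (3), $\mu(x,Y_r)\le d_{x,r}+a_xQe^{-r}$. Also, $\sum_{r>v_x-1}e^{-r}\le5\alpha/a_x$. So this term contributes at most $E+5Qn\alpha$, where
$$E=\sum_{r=0}^{R-1}\sum_{x\in X}d_{x,r}.$$

- **Third term.** If $\Lambda=\ln(1/\eta)$, then $e^{-R}\le\delta\eta$, and the contribution is at most $\sum_yb_ye^{u_y-R}\le Q\delta M$. Otherwise, $e^{-R}\le1/(n\xi)\le\alpha$, because $M\xi\ge C$. In that case (8) gives $(u_y-R)_+\le\ln_+(\mu_1/\hat\nu_{xy})$.

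Let $\bar\omega=\sum\mu_{xy}\omega_{xy}$. We combine these bounds using $\min\{20L,z+z'\}\le\min\{20L,z\}+z'$ for $z'\ge0$, and obtain

$$0.2M\le W/2\le\bar\omega+E+m+(1+5Q)n\alpha+Q\delta M\le\bar\omega+E+0.01M.$$

Hence one of the following two cases occurs.

**Case 1: $\bar\omega\ge0.09M$.** The sum $\sum\omega_{xy}A_{xy}$ has mean $\bar\omega$ and variance at most $20L\bar\omega$. Since $M\ge CL$, it is at least $\bar\omega/2$ with probability at least $0.95$. Then $F_2\ge M/(800L)\ge\tau$ by (5).

**Case 2: $E\ge0.1M$.** The numbers $1/R+e^{-r/4}$, for $0\le r<R$, sum to less than $6$. So there is an $r$ with

$$\sum_{x\in X}d_{x,r}\ge\frac M{60}\Big(\frac1R+e^{-r/4}\Big).$$

For $x\in X$, we have $\hat a_x\le2K$, $\nu(x,Y_r)<1$, and $d_{x,r}<1$. The quantity $G$ of Lemma 3.3 for $Z_r$ therefore satisfies

$$G\ge\frac{\big(\sum_{x\in X}d_{x,r}\big)^2}{(2K+2)\,n}\ge\frac{cM^2}n\Big(\frac1{R^2}+e^{-r/2}\Big)\ge cC\Big(\frac1\xi+\sqrt k\,e^{-r/2}\Big).$$

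The last step uses $R\le16\Lambda$ and the first and last inequalities in (5). On the other hand, (4) gives $\sigma_r\le500\sqrt k\,e^{-r}$. For large $C$, Lemma 3.3 yields

$$Z_r\ge G/16\ge\tau+100\sqrt k\,e^{-r/2}$$

with probability at least $0.95$, and then $F_3\ge\tau$.

In either case, the overall success probability is at least $0.9\cdot0.95>0.85$. $\square$

## 5 Lower Bounds

In this section, we show that every term of $S_I$ is necessary when $\eta\le\eta_0$. An *intensity table* is a nonnegative $n\times m$ table. It determines a distribution by normalization, and a random table of independent Poisson counts with those means.

**Lemma 5.1.** *Suppose a tester uses $s\ge1$ samples. Consider two priors on intensity tables of total mass at least $100s$. Assume that the first always gives a product distribution, and that the second gives a distribution in the soundness case with probability at least $0.95$. Let $T_0,T_1$ be the resulting tables of counts.*

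*Then the total variation distance between the laws of $T_0$ and $T_1$ is at least $1/4$. If the tester is $\xi$-differentially private, every coupling satisfies $\mathbf E\|T_0-T_1\|_1\ge1/(4\xi)$.*

The proof is deferred to Section 6. Below, $M=s\eta$ and $c_1=2\cdot10^4$.

### 5.1 A rare diagonal

Let $p^{(w)}$ put mass $1-w$ on $(1,1)$ and spread mass $w$ uniformly over the cells $(j,j)$ with $2\le j\le m$. Then $p^{(0)}$ is a product distribution. For $w=\eta/L$ and small $\eta$,

$$I(p^{(w)})\ge w\ln\frac{m-1}w\ge\eta.$$

Use the intensities $100s\,p^{(0)}$ and $100s\,p^{(w)}$. We couple the counts by moving each sample with probability $w$. The expected $\ell_1$-distance is $200sw$, and the tables differ with probability at most $100sw$. Lemma 5.1 gives $s=\Omega(L/(\eta\xi))$ with privacy and $s=\Omega(L/\eta)$ without it.

For Hellinger distance, note that $H^2(p)\ge q(\{p=0\})$. Taking $w=\eta$ gives $H^2(p^{(w)})\ge2w(1-w)\ge\eta$, and so $s=\Omega(1/(\eta\xi))$.

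When $n$ is bounded by a constant, these bounds dominate all the other terms. From now on, we assume that $n$ exceeds a sufficiently large constant.

### 5.2 Heavy and light rows

We may assume that $m$ is even, by leaving one column unused. Group the columns into pairs, and let $\alpha=c_1M/n$.

Row $n$ has intensity $100s$, spread uniformly over the columns. Each other row is independently *heavy* with probability $\pi\le k/(2n)$, and *light* otherwise. A heavy row has intensity $1$, spread uniformly. A light row has intensity $\alpha$. Under the first prior it is spread uniformly. Under the second, it is spread uniformly over one random column from each pair, with all choices independent.

The first prior always gives a product distribution. Under the second, with probability at least $0.95$ there are at least $n/4$ light rows and at most $100s$ heavy rows. If $\eta\le1/c_1$, the total mass is then at most $201s$. Any $m/2$ columns thus have $p_2$-mass at least $50/201>1/5$. Consequently,

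$$I(p)\ge H^2(p)\ge q(\{p=0\})\ge\frac{n\alpha/4}{201s}\cdot\frac15\ge\eta.$$

**The term $S_0$.** Take $\pi=k/(2n)$. Suppose $s\le c_2S_0$ for a small constant $c_2$. Then $M^2\le c_2^{3/2}n\sqrt{mk}$, and in particular $\alpha\le1$.

Let $\mathsf H$ be the law of the counts in a heavy row. Let $\mathsf L_0$ and $\mathsf L_1$ be the laws for a light row under the two priors. We use the identity

$$\sum_j\frac{\mathrm{Poi}(\lambda;j)\,\mathrm{Poi}(\lambda';j)}{\mathrm{Poi}(t;j)}=e^{(\lambda-t)(\lambda'-t)/t}.$$

Applying it in each column and averaging over the choices in each pair gives

$$\sum\frac{(\mathsf L_1-\mathsf L_0)^2}{\mathsf H}=e^{(1-\alpha)^2}\Big(\cosh(2\alpha^2/m)^{m/2}-1\Big)\le\frac{2e\alpha^4}m.$$

The law of a row under the first prior is at least $\pi\mathsf H$ pointwise. So the $\chi^2$-divergence for one row is at most $2e\alpha^4/(\pi m)$. Since the rows are independent,

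$$\chi^2(T_1\,\|\,T_0)\le\exp\Big(\frac{4en^2\alpha^4}{km}\Big)-1\le\exp(4ec_1^4c_2^3)-1.$$

For small $c_2$, this contradicts Lemma 5.1. Hence $s=\Omega(S_0)$, even without privacy.

**The term $\sqrt{nm}/(\eta\sqrt\xi)$.** Take $\pi=0$. In a light row, the total count $J$ in a pair of columns is $\mathrm{Poi}(2\alpha/m)$ under both priors. Given $J\le1$, the two laws of the pair agree. We can therefore couple the pair with expected distance at most

$$2\,\mathbf E\big[J\,\mathbf 1[J\ge2]\big]\le2\,\mathbf E[J(J-1)]=8\alpha^2/m^2.$$

Summing over all pairs gives at most $4c_1^2M^2/(nm)$. By Lemma 5.1, $M=\Omega(\sqrt{nm/\xi})$.

### 5.3 Hiding a large likelihood ratio

It remains to prove $s=\Omega(\sqrt n\,\Lambda/(\eta\sqrt\xi))$. We may assume $\Lambda\ge30$, since otherwise the previous bound suffices.

We use only two columns, the second of which is rare. Under the second prior, some rows lie entirely in the rare column. The other rows are adjusted so that the means and the cross moment of the two intensities are the same under both priors.

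Suppose $s\le c_2\sqrt n\,\Lambda/(\eta\sqrt\xi)$ with $c_2\le1/c_1$. Set

$$\beta=e^{-\Lambda/8},\qquad\alpha=\frac{c_1M}{n\Lambda}\le\frac{c_1c_2}{\sqrt{n\xi}}.$$

Since $e^\Lambda\le2+n\xi\le(n\xi)^2$, we have $\alpha\le\beta^2$. Since $\beta\ge\eta^{1/8}$ and $\eta\le e^{-30}$, we also have $5n\alpha\le\beta s$.

Row $n$ has intensities $(100s,100\beta s)$. Every other row independently receives a type $t$, which determines its intensities as follows.

| Type $t$ | Probability | First prior | Second prior |
|---|---|---|---|
| $0$ | $1/4$ | $(0,\ 0)$ | $(0,\ \alpha)$ |
| $1$ | $1/2$ | $(\alpha/\beta,\ \alpha)$ | $(\alpha/\beta,\ 0)$ |
| $2$ | $1/4$ | $(2\alpha/\beta,\ 2\alpha)$ | $(2\alpha/\beta,\ 3\alpha)$ |

**The priors are valid.** Under the first prior, every row is proportional to $(1,\beta)$, so the distribution is a product.

Under the second, the total mass lies between $100s$ and $201s$, and $p_2(2)\le2\beta$. With probability at least $0.95$, there are at least $n/5$ rows of type $0$. Recall that $I(p)=\sum_xp_1(x)\,\mathrm{KL}(p(\cdot\mid x)\,\|\,p_2)$, and that every summand is nonnegative. The rows of type $0$ alone give

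$$I(p)\ge\frac{n\alpha/5}{201s}\ln\frac1{2\beta}\ge\frac{n\alpha\Lambda}{10050\,s}\ge\eta.$$

**The coupling.** Fix a row other than row $n$. Its first count $J$ has the same law under both priors, and we make it equal in the two tables. Given $J$, the second counts $N_0$ and $N_1$ are mixtures of Poisson variables with means at most $3\alpha$. Hence, conditionally on $J$,

$$\mathbf E(N_i-1)_+\le\tfrac12\,\mathbf E[N_i(N_i-1)]\le9\alpha^2/2.$$

The monotone coupling of $N_0$ and $N_1$ has expected distance $\sum_{j\ge1}|\Pr[N_0\ge j]-\Pr[N_1\ge j]|$. Use $\Pr[N_i\ge1]=\mathbf EN_i-\mathbf E(N_i-1)_+$ for the first term, and $\sum_{j\ge2}\Pr[N_i\ge j]=\mathbf E(N_i-1)_+$ for the rest. The conditional expected distance is then at most

$$\big|\mathbf E[N_1\mid J]-\mathbf E[N_0\mid J]\big|+18\alpha^2.$$

In a row of type $t$, the second intensities under the two priors differ by $(-1)^t\alpha$. With $\lambda=\alpha/\beta$, the average of the first term over $J$ is therefore

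$$\frac\alpha4\sum_j\big|\mathrm{Poi}(0;j)-2\,\mathrm{Poi}(\lambda;j)+\mathrm{Poi}(2\lambda;j)\big|\le\alpha\lambda^2\le\alpha^2.$$

The first inequality holds because the second derivative of $z\mapsto\mathrm{Poi}(z;\cdot)$ has $\ell_1$-norm at most $4$. The second uses $\alpha\le\beta^2$.

Coupling the rows independently, and keeping row $n$ identical, gives

$$\mathbf E\|T_0-T_1\|_1\le19n\alpha^2\le19c_1^2c_2^2/\xi.$$

For small $c_2$, this contradicts Lemma 5.1.

### 5.4 Putting the bounds together

Theorem 4.1(a) and Sections 5.1–5.3 prove Theorem 1.1. Theorem 4.1(b) and (c), with Sections 5.1 and 5.2, prove Proposition 1.3.

For Corollary 1.2, set $\xi=1$. Each of $\sqrt{nm}/\eta$, $\sqrt n\ln(2+n)/\eta$, and $(\ln m)/\eta$ is $O(S_0)$. Hence $S_I=O(S_0+\ln(1/\eta)/\eta)$. The lower bounds $\Omega(S_0)$ and $\Omega(L/\eta)$ were proved without privacy. $\square$

## 6 Proofs of the Lemmas

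### 6.1 Proof of Lemma 3.3

Let $[u]_T$ denote $u$ clipped to the interval $[-T,T]$. With $T=\max\{\kappa,|v|\}$, we have $g_\kappa(u,v)=(v/T)[u]_T$. So $g_\kappa$ is Lipschitz in $u$ with constant $\min\{1,|v|/\kappa\}$, and symmetrically in $v$.

We now analyze a single summand $g=g_\kappa(D,D')$. Write $G_0=\Delta^2/(\kappa+\sqrt\nu+\Delta)$.

**Expectation.** If $\mu=\nu$, then $D$ is symmetric and $\mathbf Eg=0$.

In general, let $\chi_r(u)=\mathrm{sign}(u)\,\mathbf 1[|u|>r]$. Comparing $|u|$ and $|v|$ with $\kappa$ verifies the identity

$$g_\kappa(u,v)=\frac{[u]_\kappa[v]_\kappa}\kappa+\int_\kappa^\infty\chi_r(u)\chi_r(v)\,dr.$$

For $T\ge\kappa$, we also have $[u]_T=[u]_\kappa+\int_\kappa^T\chi_r(u)\,dr$. By independence and the Cauchy–Schwarz inequality,

$$\mathbf Eg=\frac{(\mathbf E[D]_\kappa)^2}\kappa+\int_\kappa^\infty(\mathbf E\chi_r(D))^2\,dr\ge\frac{(\mathbf E[D]_T)^2}T.$$

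Choose $T=\kappa+\Delta+\sqrt{4\nu+2\Delta}$, which is at most $2(\kappa+\sqrt\nu+\Delta)$. For $t$ between $\nu$ and $\mu$, let $D_t$ be the difference of independent $\mathrm{Poi}(t)$ and $\mathrm{Poi}(\nu)$ variables. Then $|\mathbf ED_t|\le\Delta$ and $\mathbf{Var}\,D_t\le2\nu+\Delta$. By Chebyshev's inequality,

$$\frac d{dt}\,\mathbf E[D_t]_T=\mathbf E\big([D_t+1]_T-[D_t]_T\big)\ge\Pr[|D_t|\le T-1]\ge\frac12.$$

Since $\mathbf E[D_\nu]_T=0$, we get $|\mathbf E[D]_T|\ge\Delta/2$. Therefore $\mathbf Eg\ge G_0/8$.

**Variance.** Let $\lambda=\mu+\nu\le2\nu+\Delta$. The Efron–Stein inequality and the Lipschitz constant above give

$$\mathbf{Var}\,g\le2\,\mathbf E\,\mathbf{Var}(g\mid D')\le2\lambda\min\Big\{1,\frac{\lambda+\Delta^2}{\kappa^2}\Big\}.$$

We consider which of $\Delta$, $\sqrt\nu$, and $\kappa$ is the largest.

- If it is $\Delta$, then $G_0\ge\Delta/3$. Thus $\lambda\le(2\nu/\kappa+1)\Delta\le6(1+\nu/\kappa)G_0$.
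- If it is $\sqrt\nu$, then $\nu\ge1$. Thus $\lambda\le3\nu\le3\nu^2/\kappa^2$.
- If it is $\kappa$, then $G_0\ge\Delta^2/(3\kappa)$. Thus $\lambda^2/\kappa^2\le8\nu^2/\kappa^2+6G_0$ and $\lambda\Delta^2/\kappa^2\le3(2\nu/\kappa+1)G_0$.

In every case, $\mathbf{Var}\,g\le18\big(\nu^2/\kappa^2+(1+\nu/\kappa)G_0\big)$.

Summing over $i$ and using $\nu_i/\kappa_i\le\sigma$, we obtain

$$\mathbf EZ\ge G/8,\qquad\mathbf{Var}\,Z\le18\big(\sigma^2+(1+\sigma)G\big).$$

Part 1 follows because $\mathbf EZ=G=0$ in that case. For part 2, Chebyshev's inequality gives

$$\Pr[Z<G/16]\le256\cdot18\,(10^{-10}+10^{-5})<0.05.\qquad\square$$

### 6.2 Proof of Lemma 5.1

View a table of counts $T$ as a multiset. If it has fewer than $s$ elements, pad it to size $s$ with copies of $(1,1)$. Run the tester on a uniformly random ordered selection of $s$ elements, and let $\psi(T)$ be the rejection probability.

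Fix the intensities. Given that $T$ has at least $s$ elements, the selected samples are i.i.d. from the normalized table. By Chebyshev's inequality, $T$ has fewer than $s$ elements with probability at most $0.011$. Hence

$$\mathbf E\psi(T_1)-\mathbf E\psi(T_0)\ge\frac13-0.022-0.05>\frac14.$$

This proves the first claim.

If $T'$ is obtained from $T$ by adding one element, the two selections can be coupled to differ in at most one position. For a private tester, it follows that $|\psi(T)-\psi(T')|\le1-e^{-\xi}\le\xi$. Thus $\psi$ is $\xi$-Lipschitz in $\ell_1$-distance, which proves the second claim. $\square$

## References

[1] J. Acharya, Z. Sun, and H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS, 2018.

[2] M. Aliakbarpour, I. Diakonikolas, D. Kane, and R. Rubinfeld. Private testing of distributions via sample permutations. NeurIPS, 2019.

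[3] M. Aliakbarpour, I. Diakonikolas, and R. Rubinfeld. Differentially private identity and equivalence testing of discrete distributions. ICML, 2018.

[4] T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, and P. White. Testing random variables for independence and identity. FOCS, 2001.

[5] A. Bhattacharyya, S. Gayen, E. Price, V. Y. F. Tan, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow and Liu. SIAM Journal on Computing, 2023.

[6] B. Cai, C. Daskalakis, and G. Kamath. Priv'IT: Private and sample efficient identity testing. ICML, 2017.

[7] C. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman. The structure of optimal private tests for simple hypotheses. STOC, 2019.

[8] I. Diakonikolas, J. Gao, D. Kane, S. Liu, and C. Ye. Replicable distribution testing. arXiv:2507.02814, 2025.

[9] I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, and E. Price. Optimal testing of discrete distributions with high probability. STOC, 2021.

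[10] B. Efron and C. Stein. The jackknife estimate of variance. Annals of Statistics, 1981.

[11] I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.

[12] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[13] S. Flammia and R. O'Donnell. Quantum chi-squared tomography and mutual information testing. Quantum, 2024.

[14] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. STOC, 2022.

[15] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Transactions on Information Theory, 2008.

[16] Quantum and classical independence testing in Hellinger distance and mutual information. arXiv:2612.33670, 2026.

[17] J. Seyfried, S. Sen, and M. Tomamichel. Testing (conditional) mutual information. COLT, 2025. arXiv:2506.03894.

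[18] P. Valiant. Testing symmetric properties of distributions. SIAM Journal on Computing, 2011.

[19] H. Zhang. Statistical inference in the differential privacy model. arXiv:2108.05000, 2021.
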